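# Replay Is Not Enough: Linear Regret for Every Algorithm That Learns Imperfect Information Games from an Unordered Replay Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural solvers for imperfect information extensive-form games (IIEFGs) usually hand a learned quantity from one iteration to the next, together with its approximation error. FTRL-ORW was designed to avoid this: its update ignores the agent's earlier strategies and can be posed as reinforcement learning on sampled trajectories. The natural end point of this design is a *replay learner*, which computes each strategy afresh from the unordered collection of its past trajectories. We prove that no replay learner minimizes regret in all games. In one fixed game, where the learner makes a single two-action decision, every replay learner has regret at least $cT$ after $T$ episodes against some adaptive opponent, for an absolute constant $c>0$. Nothing is assumed about how the buffer is processed. The proof forces plays with opposite best actions to reach the same buffer, and adds up the resulting losses over all scales with a Jacobian identity. We also show that the freedom to discard data removes the obstruction. Our algorithm, *Selective Replay*, has regret $O(\sqrt{nT\log T}+nET)$ in games with one $n$-action decision, even when every strategy is executed with error $E$.

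## Introduction

Imperfect information extensive-form games (IIEFGs) describe sequential competition with hidden information. Most methods for finding a Nash equilibrium (NE) of a large two-player zero-sum IIEFG rest on regret minimization: if both players have sublinear regret, their average strategies approach equilibrium. At scale, the players must learn from sampled trajectories and represent strategies by neural networks.

Meng et al. (2023) point to a weakness of this combination. When an update uses the agent's earlier strategies, the errors made in approximating them enter all later updates. They propose two design goals: the update should not use the agent's past strategies, and it should be computable from sampled trajectories. Their algorithm, FTRL-ORW, plays a maximum entropy response to an average of the opponent's strategies. Its neural version trains this response off-policy on a replay buffer. Their analysis assumes that the response is accurate, and leaves open whether the buffer contains enough information for any such method to work.

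There are reasons to expect that it does. With full feedback, Follow-The-Regularized-Leader (FTRL) has sublinear regret and depends only on the unordered collection of past losses. With trajectory feedback and a stationary opponent, the unordered buffer is a sufficient statistic. When the opponent changes, simple averages over the buffer are biased, but a general algorithm could try to correct them. It could even choose its actions so that their counts record its earlier strategies.

Our first and main contribution is to show that every such attempt fails. Any rule that maps the unordered buffer to a strategy has linear regret in a game with eight leaves (Theorem 1). The rule may be randomized, discontinuous, dependent on the horizon and computationally unbounded. Thus a general no-regret method must retain something about how or when its data were collected. Second, we deduce that a learner of this kind can be made to lose at a constant rate in a fair game (Corollary 1). Finally, we show that very little has to be retained. In games with one decision, choosing whether to store each trajectory restores the optimal regret up to a logarithmic factor, and approximation errors contribute only an additive term (Theorem 2).

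## Related Work

We study what a regret minimizer must remember when it observes only its own trajectories.

**Regret Minimization from Trajectories** Exp3 (Auer et al. 2002) divides each observed reward by the probability of the action played. Outcome sampling (Lanctot et al. 2009) and the near-optimal methods for IIEFGs (Bai et al. 2022; Fiegel et al. 2023) also use importance weights. Zimmert and Marinov (2024) avoid these weights in bandits by updating the previous strategy directly. All of these methods carry information that the unordered buffer lacks. Theorem 1 shows that some such information is necessary.

**Replay-Based Methods** Neural Fictitious Self-Play (Heinrich and Silver 2016) and Deep FTRL-ORW train responses from replay buffers. Foerster et al. (2017) observe that changing opponents make replay unreliable, and propose attaching importance weights or the age of the data to each sample. Sheng et al. (2026) find experimentally that chronological replay reproduces an online learning curve while shuffled replay does not. These works concern particular training procedures.

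**Limits of Restricted Learners** Deterministic bandit algorithms are well known to have linear worst-case regret. Zimmert and Seldin (2021) report almost linear regret for UCB and Thompson sampling when the reward level drifts. The closest theorem we know is due to Schneider and Vodrahalli (2024): with full feedback, a symmetric function of a bounded window of losses has linear regret. There the window is essential, since FTRL is a symmetric function of all past losses. Our learners keep the entire past. To our knowledge, no lower bound beyond the general $\Omega(\sqrt T)$ was known for this class.

**Tools** The lower bound uses inf-convolution as in the theory of viscosity solutions (Crandall, Ishii, and Lions 1992), a Whitney-type decomposition (Stein 1970), and the divergence form of the Jacobian, which underlies compensated compactness (Murat 1978). Selective Replay is an urn scheme in the tradition of Wei and Durham (1978) and Erev and Roth (1998).

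## Preliminaries

This section fixes the feedback model and the notion of regret.

### Extensive-Form Games

**Trajectories** A learner plays $T$ episodes of a two-player zero-sum IIEFG. In episode $t$, it uses a behavioral strategy $\sigma^t$ and the opponent uses $\nu^t$. The learner then sees its *trajectory*: the information sets it visited, its actions and its reward. The opponent is *adaptive*: it knows the learner's rule and all earlier play, but not the learner's random choices in the current or later episodes.

**The Game $\Gamma^n$** The opponent selects $r\in\{0,1\}^n$. Without seeing $r$, the learner selects $a\in\{1,\dots,n\}$ and receives $r_a$ from the opponent. The trajectory is the pair $(a,r_a)$.

### Regret Minimization

**Regret** Let $u$ be the learner's expected payoff. We use

$$R^T=\max_\sigma\ \mathbb E\sum_{t=1}^T\big[u(\sigma,\nu^t)-u(\sigma^t,\nu^t)\big]. \tag{1}$$

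In $\Gamma^n$, this is $\max_i\mathbb E\sum_t(r^t_i-r^t_{a^t})$. Moving the maximum inside the expectation can only increase it, so our lower bound also applies to that definition.

## Replay Learners

We first define replay learners, then explain the obstruction they face, and finally state the lower bound.

### Learning from the Buffer Alone

The *buffer* is the multiset of all trajectories observed so far. A *replay learner* chooses $\sigma^t$ as a function of the buffer, the horizon $T$ and fresh random bits. The size of the buffer reveals $t$.

The class contains every off-policy reinforcement learning algorithm that is retrained from scratch on the buffer, with any temperature schedule, exploration rate or bonus. In particular, it contains the sample analogue of FTRL-ORW, which plays a maximum entropy response to the empirical environment. It also contains UCB, Thompson sampling with any prior over stationary environments, and methods that estimate importance weights from the buffer.

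In $\Gamma^2$, the buffer is a point $z=(x,y)\in\mathbb N^2\times\mathbb N^2$. Here $x$ counts the rewards 0 and 1 received from action 1, and $y$ does the same for action 2. After averaging over the fresh bits, a replay learner is an arbitrary map $z\mapsto(p_1(z),p_2(z))$ into the probability simplex.

### Why Do Replay Learners Fail

Empirical averages can be misled by Simpson's paradox. Suppose the mean rewards are $(0.2,0.1)$ while the learner plays action 1 with probability $0.9$, and then $(0.9,0.8)$ for an equal period while it plays action 1 with probability $0.1$. Action 1 is always better, yet the buffer shows averages $0.27$ and $0.73$.

This example does not defeat a general rule, which might encode its history in the exact counts. The general obstruction is geometric. Fix the sequence of rewards that each action will return. A play is then a monotone path in the plane of action counts. A play that favors action 1 runs horizontally, and a play that favors action 2 runs vertically. Where they meet, their buffers agree, so the learner cannot continue both.

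The difficulty is that the learner controls how often such meetings occur and how much each costs, and it can vary both from place to place. We therefore work with the largest regret that can still be extracted from each buffer, one potential for each action. We divide the space of buffers into cubes of varying size. In almost all of the volume, the crossing argument bounds the average of a Jacobian formed from the two potentials, with a strict deficit in a constant fraction of it. Sublinear regret would force the global average to have no deficit.

### Regret of Replay Learners

The proofs of the following results are in the Appendix.

**Theorem 1** *There is an absolute constant $c>0$ with the following property. For every $T\ge1$ and every replay learner in $\Gamma^2$, some adaptive opponent forces*

$$R^T\ge cT. \tag{2}$$

Exp3 has regret $O(\sqrt T)$ against the same opponents.

The theorem also implies an actual loss of payoff. For $i\in\{1,2\}$, define the game $G_i$ as follows. The opponent selects $r\in\{0,1\}^2$, and chance tosses a fair coin. On heads, the learner selects $a$ and receives $r_a$. On tails, the learner does not move and receives $-r_i$. The game has value 0, which the learner secures with action $i$ and the opponent with $r=(0,0)$.

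**Corollary 1** *Consider a learner whose strategy depends only on $T$, fresh random bits, and the multiset of its action-reward pairs from the episodes in which it moved. In $G_1$ or in $G_2$, some adaptive opponent holds its expected payoff per episode to at most $-c/4+o(1)$.*

**Scope** The constant $c$ comes from compactness and is not explicit. The proof uses both the adaptivity of the opponent and the fact that there are two actions. One such game is enough to exclude a regret guarantee for general IIEFGs, but we make no claim about each larger game individually. The theorem does not exclude convergence of a particular pair of learners in self-play. It also does not contradict the propositions of Meng et al. (2023), which assume accurate responses. Their implementation keeps networks between iterations, so it is not a replay learner.

## Selective Replay

We now allow the learner to decide whether to store each trajectory. The strategy and the storage decision still depend on the past only through the unordered buffer. We describe the algorithm and then bound its regret under approximation error.

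### Outline of Selective Replay

Algorithm 1 gives each action a weight: a constant, plus its stored successes, minus its stored failures. It stores successes and failures alternately, so the total weight stays nearly constant. An action is played with probability roughly proportional to its weight $w$, and one stored trajectory changes $\log w$ by about $1/w$. These two factors cancel, which has the effect of an importance weight.

```
Algorithm 1: Selective Replay
Parameters: M (a multiple of n), error bound E, m = 1 + 2EM
 1: Start with an empty buffer
 2: for each episode t = 1, ..., T do
 3:     w_a <- M/n + #(a,1) - #(a,0) for each a, counted in the buffer
 4:     b <- (sum of all w_a) - M
 5:     if b = 0 then
 6:         Set p_a proportional to w_a + m, play, and observe (a, r_a)
 7:         Store (a, r_a) if r_a = 1
 8:     else
 9:         Set p_a proportional to max(w_a - m, 0), play, and observe (a, r_a)
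10:         Store (a, r_a) if r_a = 0 and w_a > m
11:     end if
12: end for
```

### Regret of Selective Replay

To model approximation error, let the action be drawn from any distribution $q$ with $\|q-p\|_\infty\le E$. This distribution may be chosen adversarially in each episode and is not revealed to the learner.

**Theorem 2** *Let $M\ge4n$ and $nE\le1/8$. In $\Gamma^n$, against every adaptive opponent, Selective Replay satisfies*

$$R^T\le M(1+\ln M)+\frac{2nT}{M}+5nET. \tag{3}$$

*For $T\ge\max\{2,n\ln T\}$, taking $M$ of order $\sqrt{nT/\ln T}$ gives $R^T=O(\sqrt{nT\log T}+nET)$.*

For $E=0$, this matches the $\Omega(\sqrt{nT})$ lower bound of Auer et al. (2002) up to a factor $\sqrt{\log T}$. The proof is in the Appendix.

## Conclusions

We asked whether a game-playing agent can dispense with its past strategies and learn from raw trajectories alone. If it keeps all trajectories and forgets their order, it cannot minimize regret, however it processes them. In the game that witnesses this, selective storage restores nearly optimal regret without accumulating approximation error. It remains open whether the lower bound holds against non-adaptive opponents, and whether selective storage gives $\tilde O(\sqrt T)$ regret in all IIEFGs.

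## References

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The Nonstochastic Multiarmed Bandit Problem. *SIAM Journal on Computing*, 32(1): 48–77.

Bai, Y.; Jin, C.; Mei, S.; and Yu, T. 2022. Near-Optimal Learning of Extensive-Form Games with Imperfect Information. In *ICML*.

Crandall, M. G.; Ishii, H.; and Lions, P.-L. 1992. User's Guide to Viscosity Solutions of Second Order Partial Differential Equations. *Bulletin of the AMS*, 27(1): 1–67.

Erev, I.; and Roth, A. E. 1998. Predicting How People Play Games: Reinforcement Learning in Experimental Games with Unique, Mixed Strategy Equilibria. *American Economic Review*, 88(4): 848–881.

Fiegel, C.; Ménard, P.; Kozuno, T.; Munos, R.; Perchet, V.; and Valko, M. 2023. Adapting to Game Trees in Zero-Sum Imperfect Information Games. In *ICML*.

Foerster, J.; Nardelli, N.; Farquhar, G.; Afouras, T.; Torr, P. H. S.; Kohli, P.; and Whiteson, S. 2017. Stabilising Experience Replay for Deep Multi-Agent Reinforcement Learning. In *ICML*.

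Heinrich, J.; and Silver, D. 2016. Deep Reinforcement Learning from Self-Play in Imperfect-Information Games. arXiv:1603.01121.

Lanctot, M.; Waugh, K.; Zinkevich, M.; and Bowling, M. 2009. Monte Carlo Sampling for Regret Minimization in Extensive Games. In *NeurIPS*.

Meng, L.; Ge, Z.; Tian, P.; An, B.; and Gao, Y. 2023. Deep FTRL-ORW: An Efficient Deep Reinforcement Learning Algorithm for Solving Imperfect Information Extensive-Form Games. In *AAAI*.

Murat, F. 1978. Compacité par Compensation. *Annali della Scuola Normale Superiore di Pisa*, 5(3): 489–507.

Schneider, J.; and Vodrahalli, K. 2024. Online Learning with Bounded Recall. In *ICML*.

Sheng, J.; Gu, J.; Zeng, G.; Zhou, Z.; Viel, S.; Wang, Q.; Tajwar, F.; and Zanette, A. 2026. Reinforcement Learning Can Be Recovered From Its Own Rollouts. arXiv:2611.33102.

Stein, E. M. 1970. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

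Wei, L. J.; and Durham, S. 1978. The Randomized Play-the-Winner Rule in Medical Trials. *Journal of the American Statistical Association*, 73(364): 840–843.

Zimmert, J.; and Marinov, T. V. 2024. PROductive Bandits: Importance Weighting No More. In *NeurIPS*.

Zimmert, J.; and Seldin, Y. 2021. Tsallis-INF: An Optimal Algorithm for Stochastic and Adversarial Bandits. *Journal of Machine Learning Research*, 22(28): 1–49.

## Appendix

### Proof of Theorem 1

We write $|\cdot|$ for the $\ell_1$ norm and compare vectors coordinatewise. Let $e_\mu=(1-\mu,\mu)$, the expected count vector of one bit with mean $\mu$.

Suppose the theorem is false. Then there is a sequence of horizons $T$, replay learners and numbers $\lambda>0$ with $\lambda\to0$, such that $R^T\le\lambda^4T$ against every opponent. We omit the index of the sequence. Limits and $o(\cdot)$ refer to it, and all claims concern sufficiently late terms.

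#### Potentials

For a buffer $z$ with $|z|\le T$, let $V_i(z)$ be the largest expected regret against action $i$ that an opponent can force in the remaining $T-|z|$ episodes. Offering equal rewards shows that $V_i\ge0$, and by assumption $V_i(0)\le\lambda^4T$. The first episode alone gives $V_1(0)+V_2(0)\ge p_2(0)+p_1(0)=1$, so $T\to\infty$.

A *run* from $z$ is a play against some opponent, ended at a stopping time within the horizon. Let $z'$ be its final buffer and $\rho_i$ the sum of $r_i-r_a$ over its episodes. The learner's later behavior depends only on $z'$, and the opponent may continue optimally. Hence

$$\mathbb E V_i(z')\le V_i(z)-\mathbb E\rho_i. \tag{4}$$

For $P\in\mathbb R^4$, define

$$\Phi_i(P)=\min_{z\in\mathbb N^4,\ |z|\le T}\big\{V_i(z)/\lambda+|z-P|\big\}.$$

This function is nonnegative and 1-Lipschitz. Call a minimizer an *$i$-anchor* of $P$. Since $\Phi_i(P+z'-z)\le V_i(z')/\lambda+|z-P|$, every run from an $i$-anchor $z$ of $P$ satisfies

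$$\mathbb E\,\Phi_i(P+z'-z)\le\Phi_i(P)-\mathbb E\rho_i/\lambda. \tag{5}$$

Taking $z=0$ gives $\Phi_i(P)\le\lambda^3T+|P|$. So if $|P|\le T/10$, its anchors satisfy $|z|\le|P|+\Phi_i(P)\le T/4$. We only use anchors of such points, and all runs from them last at most $3T/4$ episodes. They therefore fit within the horizon.

**Lemma 1** *Let $|P|\le T/10$, let $\mu\in[1/4,3/4]$, and let $L\le T/10$ be a positive integer. Then*

$$\Phi_1(P+(Le_\mu,0))\le\Phi_1(P)+\sqrt L,\qquad \Phi_2(P+(0,Le_\mu))\le\Phi_2(P)+\sqrt L.$$

*Proof.* From a 1-anchor $z$ of $P$, run $L$ episodes with $r_2=0$ and independent bits $r_1$ of mean $\mu$. Let $N$ count the plays of action 2, so that $\mathbb E\rho_1=\mu\,\mathbb EN$. Let $S\in\mathbb N^2$ be the count vector of all $L$ offered values of $r_1$. Then $|z'-z-(S,0)|=2N$ and $\mathbb E|S-Le_\mu|\le\sqrt L$. By Eq. (5),

$$\Phi_1(P+(Le_\mu,0))\le\Phi_1(P)+(2-\mu/\lambda)\,\mathbb EN+\sqrt L.$$

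The middle term is nonpositive once $\lambda\le1/8$. The second claim is symmetric. ∎

**Lemma 2** *On $\Omega=[T/100,T/50]^4$, both $\Phi_1$ and $\Phi_2$ are uniformly $o(T)$.*

*Proof.* Let $(X,Y)\in\Omega$ and write $Y=|Y|e_\mu$, where $\mu\in[1/3,2/3]$. From the empty buffer, run $\lfloor|Y|\rfloor$ episodes with independent rewards of means $(\mu-\lambda^2,\mu)$. Let $N$ count the plays of action 1.

Then $\lambda^2\mathbb EN=\mathbb E\rho_2\le\lambda^4T$, so $\mathbb EN\le\lambda^2T$. Also $\mathbb E\rho_1\ge-\lambda^2T$, so Eq. (4) gives $\mathbb EV_1(z')\le2\lambda^2T$. As in Lemma 1, $\mathbb E|z'-(0,Y)|\le2\mathbb EN+\sqrt T+1$. Therefore

$$\Phi_1(0,Y)\le2\lambda T+2\lambda^2T+\sqrt T+1.$$

Lemma 1 with $L=\lfloor|X|\rfloor$ gives $\Phi_1(X,Y)\le\Phi_1(0,Y)+\sqrt T+1$. The bound on $\Phi_2$ is symmetric. ∎

**Lemma 3** *Let $A=(x_A,y_A)$ be a 1-anchor and $B=(x_B,y_B)$ a 2-anchor of points in $\Omega$. Suppose that $x_A\le x_B$ and $y_B\le y_A$. Then $d=|A-B|+1$ satisfies $2^{d+2}d\,\lambda\ge1$.*

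*Proof.* From $A$, run $d$ episodes with $r_2=0$ and independent fair bits $r_1$. Eq. (5) and the Lipschitz property give $\mathbb E\rho_1\le\lambda d$. So action 2 is played at least once with probability at most $2\lambda d$.

Fix a string of $d$ bits whose first $|x_B-x_A|<d$ entries have count vector $x_B-x_A$. Conditionally on the offered values of $r_1$ being this string, the probability of playing action 2 at least once is at most $2^{d+1}d\lambda$. A play that avoids action 2 must reach $z^*=(x_B,y_A)$ and choose action 1 there. Hence $p_2(z^*)\le2^{d+1}d\lambda$.

The symmetric argument from $B$ gives $p_1(z^*)\le2^{d+1}d\lambda$. Add the two inequalities. ∎

#### Decomposition into Cubes

All cubes are closed and axis-parallel. For a cube $Q$, let $sQ$ be the concentric cube with $s$ times its side. Put $K=101$ and define $Q_0$ by $2KQ_0=\Omega$. Extend $Q_0$ to a grid of $\mathbb R^4$ and refine this grid dyadically. Every grid cube $Q\subseteq Q_0$ satisfies $KQ\subseteq KQ_0$.

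A grid cube of side $\ell$ is *steep* if $\Phi_1$ or $\Phi_2$ varies by at least $\ell/5$ on it. A grid cube $Q$ is *calm* if $KQ$ contains no steep grid cube of the same side as $Q$. By Lemma 2, $Q_0$ is calm. Starting from $Q_0$, split every calm cube into its 16 children. The cubes that are produced and are not calm are called *final*.

**Lemma 4**

*(a) If $Q$ has side $\ell$ and a calm parent, then every anchor of a point of $KQ$ is within distance $2\ell$ of that point.*

*(b) The splitting terminates. The smallest side $\ell_*$ of a final cube tends to infinity, and the largest side is $o(T)$.*

*(c) The steep final cubes fill at least a fraction $(4K)^{-4}-o(1)$ of $Q_0$.*

*Proof.* (a) Suppose that an $i$-anchor of $P\in KQ$ is farther away. Moving a distance $2\ell$ from $P$ toward it lowers $\Phi_i$ by $2\ell$. This segment lies in the interior of $K\hat Q$, where $\hat Q$ is the parent. Each coordinate changes by at most $2\ell$, so the grid of side $2\ell$ cuts the segment into at most five pieces. One piece lies in a steep cube, although $\hat Q$ is calm. This is a contradiction.

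(b) Let $Q$ be as in (a) and take any $P\in Q$. Put $g=(4\ell,20\ell)$ and

$$P_A=P-(g,0),\qquad P_B=P-(0,g).$$

Let $A$ be a 1-anchor of $P_A$ and $B$ a 2-anchor of $P_B$. By (a),

$$x_B-x_A,\ \ y_A-y_B\ \in\ [0,8\ell]\times[16\ell,24\ell]. \tag{6}$$

Lemma 3 applies with $d\le64\ell+1$. It bounds $\ell$ below by a quantity that tends to infinity as $\lambda\to0$, so the splitting terminates. For a final cube of side $\ell$, some cube of that side in $\Omega$ is steep. Lemma 2 then gives $\ell=o(T)$.

(c) Given a final cube $Q$, choose a steep cube $S\subseteq KQ$ of the same side. If $S$ lies in a larger final cube, repeat the choice from that cube. The side at least doubles each time, so the process ends.

The last cube $S$ either lies outside $Q_0$, or was produced by the splitting. In the second case it is final, since a steep cube is not calm. Summing the geometric series of distances shows that the original cube lies in $4KS$.

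By (b), the cubes whose process ends outside $Q_0$ lie within $o(T)$ of its boundary. All others are covered by the cubes $4KS$ with $S$ steep and final. ∎

We next show that $\Phi_1$ barely depends on $X$, and $\Phi_2$ barely depends on $Y$, near most final cubes. Let $L=\lceil\sqrt{\ell_*}\rceil$, and define

$$D(P)=\frac1L\sum_{\mu\in\{1/4,\,1/2\}}\Big(\big|\Phi_1(P+(Le_\mu,0))-\Phi_1(P)\big|+\big|\Phi_2(P+(0,Le_\mu))-\Phi_2(P)\big|\Big).$$

By Lemma 1, each of the four increments $s$ satisfies $s\le\sqrt L$, and hence $|s|\le2\sqrt L-s$. The integral of $s$ over $KQ_0$ cancels except on a boundary layer of volume $O(LT^3)$, so Lemma 2 bounds it by $o(LT^4)$. Thus the mean of $D$ over $KQ_0$ is at most some $\delta>0$ with $\delta\to0$.

Call a final cube $Q$ *flat* if the mean of $D$ over $KQ$ is at most $\sqrt\delta$. The Vitali covering lemma states that a finite family of cubes has a disjoint subfamily whose threefold dilates cover the family. Apply it to the cubes $KQ$ with $Q$ final and not flat. Their union has volume at most $3^4\sqrt\delta\,\mathrm{vol}(KQ_0)$. Hence

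$$\text{the final cubes that are not flat fill a fraction } o(1) \text{ of } Q_0. \tag{7}$$

#### The Crossing Inequality

Choose a flat final cube for each term of the sequence, or of a subsequence, with center $C$ and side $\ell$. By the Arzelà–Ascoli theorem, along a further subsequence the functions

$$P\mapsto\big(\Phi_i(C+\ell P)-\Phi_i(C)\big)/\ell$$

converge locally uniformly to 1-Lipschitz functions $\phi_i$.

Since $L/\ell\to0$, the difference quotients in $D$ converge as distributions to directional derivatives. By flatness, these derivatives vanish on $(-K/2,K/2)^4$. The vectors $e_{1/4}$ and $e_{1/2}$ span $\mathbb R^2$. So on this cube we may write $\phi_1=\phi_1(Y)$ and $\phi_2=\phi_2(X)$. Let $\partial_\mu$ denote the derivative along $e_\mu$.

**Lemma 5** *For $\mu\in\{1/4,1/2\}$ and almost every $(X,Y)\in[-1/2,1/2]^4$,*

$$\partial_\mu\phi_1(Y)+\partial_\mu\phi_2(X)\le0.$$

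*Proof.* Suppose that both derivatives exist at $(X,Y)$ and that their sum is positive. Choose $k$ with $-\partial_\mu\phi_2(X)<k<\partial_\mu\phi_1(Y)$. There are $\gamma>0$ and $s_0\in(0,1]$ such that, for $0\le s\le s_0$,

$$\phi_1(Y+se_\mu)\ge\phi_1(Y)+(k+\gamma)s,\qquad \phi_2(X+se_\mu)\ge\phi_2(X)+(-k+\gamma)s. \tag{8}$$

Take $P=C+\ell(X,Y)$, and let $P_A,P_B,A,B$ be as in Eq. (6). Put $W=\lfloor s_0\ell\rfloor$. We construct two coupled runs, one from $A$ and one from $B$.

*Rewards.* Draw four independent bit strings.

- The strings $\xi$ and $\zeta$ are infinite, with independent entries of means $\mu-k\lambda$ and $\mu$, respectively.
- To form $\alpha$, draw independent bits of mean $\mu-k\lambda$ until the number of zeros equals the first coordinate of $x_B-x_A$. Then append ones until the number of ones is at least the second coordinate.
- Form $\beta$ in the same way, with mean $\mu$ and target $y_A-y_B$.

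By Eq. (6), the number of ones in the first stage of $\alpha$ or $\beta$ has mean at most $(8+o(1))\ell$ and variance $O(\ell)$. The target is at least $16\ell$. By Chebyshev's inequality, with probability $1-o(1)$ the count vectors of $\alpha$ and $\beta$ are exactly $x_B-x_A$ and $y_A-y_B$. Call this event $\mathcal E$.

In the run from $A$, action 1 reads its rewards from the concatenation $\alpha\xi$, and action 2 reads from $\zeta$. In the run from $B$, action 1 reads from $\xi$, and action 2 reads from $\beta\zeta$. In each episode, the opponent offers the next unread entry of each string.

*Actions.* For every buffer $z$, independently draw one action from $p(z)$, and use it in both runs. A run never revisits a buffer, so each run on its own has the correct law.

*Stopping.* Stop each run when $|x|=|x_B|+W$ or $|y|=|y_A|+W$. This takes at most $34\ell$ episodes. Let $A'$ and $B'$ be the final buffers. Let $N_A$ count the plays of action 2 in the run from $A$, and $N_B$ the plays of action 1 in the run from $B$.

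We claim that on $\mathcal E$, either $N_A=W$ or $N_B=W$. Suppose not, and consider the two lattice paths traced by $(|x|,|y|)$ in the rectangle

$$[\,|x_A|,\ |x_B|+W\,]\times[\,|y_B|,\ |y_A|+W\,].$$

The path from $A$ joins the left side to the right side and ends below the top. The path from $B$ joins the bottom to the top. So the paths share a lattice point, at which $|x|\ge|x_B|$ and $|y|\ge|y_A|$. On $\mathcal E$, the runs have the same buffer and the same unread strings at that point. They coincide from then on and have the same endpoint, a contradiction. Therefore

$$\mathbb EN_A+\mathbb EN_B\ge(s_0-o(1))\,\ell. \tag{9}$$

We now bound both expectations. In the run from $A$, condition on the entries read so far and on the actions up to and including the current one. The offered $r_1$ has mean at least $\mu-k\lambda$, and $r_2$ has mean $\mu$. Hence $\mathbb E\rho_1\ge-k\lambda\,\mathbb EN_A$, and Eq. (5) gives

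$$\mathbb E\,\Phi_1(P_A+A'-A)-\Phi_1(P_A)\le k\,\mathbb EN_A.$$

Both points lie in the interior of $KQ$, where $Q$ is the chosen cube. By Doob's maximal inequality, the $y$-part of $A'-A$ differs from $N_Ae_\mu$ by $O(\sqrt\ell)$ in expectation. Since $\phi_1$ depends only on $Y$, uniform convergence and Eq. (8) show that the left side is at least $(k+\gamma)\mathbb EN_A-o(\ell)$. Thus $\mathbb EN_A=o(\ell)$.

In the run from $B$, the offered $r_2$ has conditional mean at least $\mu$, and $r_1$ has conditional mean $\mu-k\lambda$. Hence $\mathbb E\rho_2\ge k\lambda\,\mathbb EN_B$, and

$$\mathbb E\,\Phi_2(P_B+B'-B)-\Phi_2(P_B)\le-k\,\mathbb EN_B.$$

The $x$-part of $B'-B$ differs from $N_Be_\mu$ by $O(\sqrt\ell+\lambda\ell)=o(\ell)$ in expectation. By Eq. (8), the left side is at least $(-k+\gamma)\mathbb EN_B-o(\ell)$. Thus $\mathbb EN_B=o(\ell)$ as well, which contradicts Eq. (9). ∎

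#### The Jacobian

Let $\partial^X_\mu$ and $\partial^Y_\mu$ be the derivatives along $(e_\mu,0)$ and $(0,e_\mu)$. Define, almost everywhere,

$$J=\sum_{\mu\in\{1/4,\,1/2\}}\Big[(1+\partial^Y_\mu\Phi_1)(1+\partial^X_\mu\Phi_2)-\partial^X_\mu\Phi_1\,\partial^Y_\mu\Phi_2\Big].$$

Then $|J|\le10$. Let $J(Q)$ be its mean over a cube $Q$. For smooth functions $f$ and $h$,

$$\partial^Y_\mu f\,\partial^X_\mu h-\partial^X_\mu f\,\partial^Y_\mu h=\partial^Y_\mu(f\,\partial^X_\mu h)-\partial^X_\mu(f\,\partial^Y_\mu h).$$

By the divergence theorem, the mean of this expression over a cube of side $\ell$ is $O(\mathrm{Lip}(h)\sup|f|/\ell)$. Likewise, the mean of a first derivative of $f$ is $O(\sup|f|/\ell)$. Mollification extends both bounds to Lipschitz functions.

These bounds have two consequences. First, Lemma 2 gives

$$J(Q_0)=2+o(1). \tag{10}$$

Second, by bilinearity and antisymmetry, such means pass to uniform limits of 1-Lipschitz functions. So along the flat final cubes of the previous subsection,

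$$J(Q)\to\sum_{\mu\in\{1/4,\,1/2\}}(1+a_\mu)(1+b_\mu),$$

where $a_\mu$ and $b_\mu$ are the means of $\partial_\mu\phi_1$ and $\partial_\mu\phi_2$ over $[-1/2,1/2]^2$.

The Lipschitz bound gives $a_\mu,b_\mu\ge-1$, and Lemma 5 gives $a_\mu+b_\mu\le0$. By the inequality of arithmetic and geometric means, each product is at most 1, with equality only if $a_\mu=b_\mu=0$.

Suppose the limit equals 2. For both values of $\mu$, the function $\partial_\mu\phi_1(Y)+\partial_\mu\phi_2(X)$ is then nonpositive with mean zero, so it vanishes almost everywhere. Its two terms depend on different variables, so each is constant and equal to its mean, which is zero. Hence $\phi_1$ and $\phi_2$ are constant on the unit cube. This is impossible if the chosen cubes are steep, because then one of the limits varies by at least $1/5$.

Apply these conclusions to cubes that maximize $J(Q)$, along subsequences that attain the limit superior. Flat steep final cubes exist by Lemma 4(c) and Eq. (7). We obtain, for some $\eta>0$,

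$$\limsup\ \max_{Q\text{ flat}}J(Q)\le2,\qquad \limsup\ \max_{Q\text{ flat and steep}}J(Q)\le2-\eta.$$

Now average over the partition of $Q_0$ into final cubes. By Lemma 4(c), Eq. (7) and the bound $|J|\le10$,

$$J(Q_0)\le2-\eta\,(4K)^{-4}+o(1).$$

This contradicts Eq. (10) and proves Theorem 1. ∎

### Proof of Corollary 1

On the episodes with heads, the learner acts as a replay learner in $\Gamma^2$, with the same rule in $G_1$ and $G_2$. Apply Theorem 1 with horizon $T'=\lfloor T/4\rfloor$. It gives an action $i$ and an opponent that forces expected regret at least $cT'$ against $i$.

In $G_i$, follow this opponent, ignoring the episodes with tails, until $T'$ heads have occurred. Afterwards offer $(0,0)$. Given the past and $r$, the learner's expected payoff in an episode is $\frac12(\langle p,r\rangle-r_i)$. So its expected total payoff is minus its expected regret against $i$ on the episodes with heads.

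The coin tosses are independent of the embedded play in $\Gamma^2$, and at least $T'$ heads occur with probability $1-o(1)$. The expected total payoff is therefore at most $-cT'+o(T)$. ∎

### Proof of Theorem 2

The assumptions give $nm\le M/2$. A stored trajectory raises the total weight by one when $b=0$ and lowers it by one when $b=1$. So $b\in\{0,1\}$ throughout. A weight is lowered only if it exceeds $m\ge1$, so $1\le w_a\le M+1$. The normalizer of $p$ equals $M+nm$ when $b=0$, and is at least $M-nm>0$ when $b=1$.

In each episode, $b$ changes by $r_a-b$, with one exception. If $b=1$, $r_a=0$ and $w_a\le m$, the change is larger by one. Such actions have $p_a=0$, so the exception has probability at most $nE$. Since $b$ starts at zero and stays nonnegative,

$$\mathbb E\sum_t(r^t_{a^t}-b^t)\ge-nET. \tag{11}$$

Fix an action $i$ and let $H=\sum_{j=1}^{w_i-1}1/j$, so that $0\le H\le1+\ln M$. We bound the expected change of $H$ in an episode, given the past, $r$ and $q$.

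If $b=0$, then $m\ge E(M+nm)$ implies $q_i\ge w_i/(M+nm)$. Hence

$$\mathbb E\,\Delta H=\frac{q_ir_i}{w_i}\ge\frac{r_i}{M+nm}.$$

If $b=1$ and $w_i>m$, then $m-1\ge E(M-nm)$ implies $q_i\le(w_i-1)/(M-nm)$. Hence

$$\mathbb E\,\Delta H=-\frac{q_i(1-r_i)}{w_i-1}\ge-\frac{1-r_i}{M-nm}.$$

If $b=1$ and $w_i\le m$, then $\Delta H=0$, and the same lower bound holds.

In every case, $M\,\mathbb E\,\Delta H\ge r_i-b-2nm/M$. Summing over episodes and substituting $m=1+2EM$ gives

$$\mathbb E\sum_t(r^t_i-b^t)\le M(1+\ln M)+\frac{2nT}{M}+4nET.$$

Subtracting Eq. (11) yields Eq. (3). ∎
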